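# The Exact Last-Iterate Error of WSqD and the Price of a Short Cooldown

Claude

*Autonomous unpublished manuscript*

## Abstract

The WSqD schedule of Ma and Chen (2026) follows a horizon-independent inverse-square-root base and cools down linearly over the last $\alpha T$ iterations. For stochastic mirror descent with Bregman diameter $R^2$ and gradient bound $G$, their theorem gives a last-iterate error of at most $(240+4\log(1/\alpha))RG/\sqrt T$ after tuning. We determine the exact leading constant of the worst-case error of WSqD for every choice of its parameters. After tuning it is $\sqrt{\log(1/\alpha)}+o(1)$ as $\alpha\to0$, and it is below $2.95$ at $\alpha=0.2$. We then prove that no horizon-independent base, followed by any cooldown of the same length, has a constant below $\sqrt{\max\{8,\,5+\log(1/\alpha)\}}$. WSqD is therefore within $11\%$ of optimal for every $\alpha\le1/2$, and the gap vanishes as $\alpha\to0$. The lower bounds come from a construction in the entropy geometry that applies to arbitrary learning rate schedules.

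**Keywords:** learning rate schedule; cooldown; last-iterate convergence; stochastic mirror descent; lower bounds

## 1 Introduction

Training budgets often change after a run has started. A common response is to split the learning rate schedule into a *base*, shared by all budgets, and a *cooldown*, chosen once the final budget $T$ is known. If the run is later extended, only the cooldown is thrown away. The decay fraction $\alpha$, the share of the run spent in the cooldown, thus measures the computation that cannot be reused. One would like it to be small, which leads to the following question:

> *How much last-iterate accuracy must be given up when only the final $\alpha T$ learning rates may depend on the horizon?*

### 1.1 Prior approaches

For projected stochastic gradient descent (SGD) on convex Lipschitz problems, the two extremes are understood. If the whole schedule may depend on $T$, the last iterate attains the minimax rate $1/\sqrt T$ (Jain et al., 2019). If none of it may, the optimal rate is $\Theta(\sqrt{\log T/T})$ (Kornowski and Shamir, 2026).

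Warmup-stable-decay (WSD) combines a constant base with a cooldown (Hägele et al., 2024). The analysis of Schaipp et al. (2025) gives it the rate $O(\sqrt{\log(1/\alpha)/T})$, but only when the constant is tuned to $T$. Its base is then no longer shared across horizons.

An inverse-square-root base with a cooldown, used empirically by Zhai et al. (2022), avoids this tuning. Ma and Chen (2026) analyzed it under the name WSqD:

$$
\eta_t^{\mathrm{WSqD}}=\begin{cases}\dfrac{c_0}{\sqrt{t+T_0}}, & t\le(1-\alpha)T,\\[8pt] \dfrac{c_0}{\sqrt{(1-\alpha)T+T_0}}\cdot\dfrac{T-t}{\alpha T}, & (1-\alpha)T<t\le T.\end{cases}
$$

Their main theorem states that, for $\alpha<1/2$ and $T\ge\max\{2T_0,4/\alpha\}$, stochastic mirror descent satisfies

$$
\mathbb E[f(w_T)-f^*]\le\Big(\frac{R^2}{c_0}+c_0G^2\Big)\frac{120+2\log(1/\alpha)}{\sqrt T}.\tag{1}
$$

This is optimal in $T$. It leaves open the true dependence on $\alpha$, the true constant, and whether another base or cooldown would do better.

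### 1.2 This paper

We make three contributions.

- *The exact error of WSqD.* Under the hypotheses of (1), Theorem 1 lowers the tuned bound from order $\log(1/\alpha)/\sqrt T$ to order $\sqrt{\log(1/\alpha)/T}$. It also gives the limit of $\sqrt T$ times the worst-case error in closed form.
- *Optimality among all bases and cooldowns.* Theorem 2 shows that the factor $\sqrt{\log(1/\alpha)}$ is unavoidable, including its leading constant. The competing schedules need not be monotone or bounded.
- *An exact formula for general schedules.* Theorem 3 gives the limiting worst-case error of every continuous, non-increasing shape that decays to zero.

The table lists the coefficient of $RG/\sqrt T$ as $T\to\infty$.

| $\alpha$ | Bound (1), best $c_0$ | WSqD, exact, with $c_0$ from Theorem 2 | Lower bound for all bases and cooldowns |
|---|---|---|---|
| 0.2 | 246.4 | 2.95 | 2.83 |
| 0.1 | 249.2 | 3.02 | 2.83 |
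| 0.01 | 258.4 | 3.37 | 3.10 |

**Comparison with known upper bounds.** The inequality behind our upper bounds (Lemma 1) is not new. It is the bound of Defazio et al. (2023), extended to mirror descent by Schaipp et al. (2025, Appendix F), applied from an intermediate iteration. Optimizing over that iteration is an idea of Attia and Koren (2025), who bounded the error of SGD by a functional of the form (4) below. Our main work is in the converse direction. We show that this inequality is asymptotically an equality for mirror descent, and we lower bound it over all horizon-independent bases.

## 2 Theoretical analysis

### 2.1 Problem setup and assumptions

We use the setting of Ma and Chen (2026). A convex function $f$ is minimized over a closed convex set $\mathcal W\subseteq\mathbb R^d$, with minimum value $f^*$. Given a mirror map $\psi$, write $D_\psi(u,w)=\psi(u)-\psi(w)-\langle\nabla\psi(w),u-w\rangle$. From $w_1\in\mathcal W$, stochastic mirror descent computes

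$$
w_{t+1}=\operatorname*{argmin}_{w\in\mathcal W}\big\{\eta_t\langle\widehat g_t,w\rangle+D_\psi(w,w_t)\big\},\qquad 1\le t<T,
$$

with predetermined learning rates $\eta_t\ge0$. Let $\mathcal F_t=\sigma(w_1,\widehat g_1,\dots,\widehat g_{t-1})$, and fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$.

**Assumption 1 (Gradient bound).** $f$ is $G$-Lipschitz on $\mathcal W$, and $\|\widehat g_t\|_*\le G$ almost surely.

**Assumption 2 (Geometry).** $\psi$ is continuously differentiable and $1$-strongly convex on $\mathcal W$, and $D_\psi(u,w)\le R^2$ for all $u,w\in\mathcal W$.

**Assumption 3 (Unbiasedness).** $\mathbb E[\widehat g_t\mid\mathcal F_t]\in\partial f(w_t)$.

Let $\mathcal E_T(\eta)$ be the supremum of $\mathbb E[f(w_T)-f^*]$ over all dimensions, norms, mirror maps, domains, objectives, initial points and oracles satisfying these assumptions. It is the best bound that can be proved for the schedule $\eta$ under them. Let $\mathcal E_T^{\mathrm{Euc}}(\eta)$ be the same supremum for projected SGD, that is, for the Euclidean norm and $\psi=\frac12\|\cdot\|_2^2$.

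A *family* specifies one schedule for each horizon $T$. We call it **$\alpha$-continuable** if there is a single sequence $(\gamma_t)_{t\ge1}$ such that the schedule for each $T$ has $\eta_t=\gamma_t$ for all $t\le(1-\alpha)T$. The remaining rates are arbitrary. The base may depend on $\alpha$, $R$ and $G$.

### 2.2 Convergence theory

All proofs are in Appendix A. We begin with WSqD.

**Theorem 1 (Exact last-iterate error of WSqD).** *Let $c_0>0$, $T_0\ge0$ and $\alpha\in(0,1)$, and put $\rho=c_0G/R$.*

*(a) If $\alpha\le1/2$ and $T\ge\max\{2T_0,4/\alpha\}$, then*

$$
\mathcal E_T(\eta^{\mathrm{WSqD}})\le\frac1{\sqrt T}\Big[\frac{2R^2}{c_0}+c_0G^2\big(4+\log(1/\alpha)\big)\Big].
$$

*(b) As $T\to\infty$, $\sqrt T\,\mathcal E_T(\eta^{\mathrm{WSqD}})\to RG\,C(\alpha,\rho)$, where*

$$
C(\alpha,\rho)=\begin{cases}\dfrac{2\sqrt{1-\alpha}}{4-3\alpha}\Big[\dfrac1\rho+\rho+\rho\log\dfrac{4(1-\alpha)}{\alpha\rho^2}\Big]+\dfrac{\rho}{\sqrt{1-\alpha}}, & \rho^2\le\dfrac{4(1-\alpha)}\alpha,\\[10pt] \dfrac32\Big(\dfrac{4\rho}{\alpha\sqrt{1-\alpha}}\Big)^{1/3}, & \text{otherwise.}\end{cases}\tag{2}
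$$

The next result compares WSqD with every design that reuses as much computation.

**Theorem 2 (The price of a short cooldown).** *Let $\alpha\in(0,1/2]$ and $\Lambda=5+\log(1/\alpha)$.*

*(a) Every $\alpha$-continuable family satisfies*

$$
\limsup_{T\to\infty}\sqrt T\,\mathcal E_T(\eta)\ge RG\sqrt{\max\{8,\Lambda\}}.\tag{3}
$$

*The same holds for $\mathcal E_T^{\mathrm{Euc}}$ with the right-hand side divided by $8$. Moreover, every family, continuable or not, has $\liminf_T\sqrt T\,\mathcal E_T(\eta)\ge\sqrt8\,RG$.*

*(b) WSqD with the horizon-independent scale $c_0=R/(G\sqrt\Lambda)$ has constant*

$$
C(\alpha,\Lambda^{-1/2})\le1.11\sqrt{\max\{8,\Lambda\}},
$$

*and $C(\alpha,\Lambda^{-1/2})=\sqrt\Lambda+O(\log\Lambda/\sqrt\Lambda)$ as $\alpha\to0$.*

Formula (2) is a special case of a general one. Let $\varphi:(0,1]\to[0,\infty)$ be continuous, non-increasing and positive on $(0,1)$, with $\varphi(1)=0$. A family has **shape** $\varphi$ if, for every $x>0$, $\sqrt T\eta_t/\varphi(t/T)\to1$ uniformly over $xT\le t<T$. This covers WSD, linear decay and cosine decay to zero, with any warmup of length $o(T)$.

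**Theorem 3 (Exact error of a general shape).** *For a family of shape $\varphi$, put $\sigma(x)=\int_x^1\varphi$. Then*

$$
\lim_{T\to\infty}\sqrt T\,\mathcal E_T(\eta)=\inf_{0<x<1}\Big\{\frac{R^2}{\sigma(x)}+\frac{G^2}2\int_x^1\frac{\varphi(y)^2}{\sigma(y)}\,dy\Big\}.\tag{4}
$$

**Dependence on the decay fraction.** In Theorem 1(a), unlike in (1), the logarithm multiplies only the term $c_0G^2$. A smaller scale therefore gives the finite-horizon bound $RG\sqrt{8(4+\log(1/\alpha))/T}$. Reducing the scale is necessary: for fixed $\rho$, (2) grows like $\frac\rho2\log(1/\alpha)$.

**The cost of continuation.** By Theorem 2, the best constant of any $\alpha$-continuable family is $\sqrt{\log(1/\alpha)}+o(1)$ as $\alpha\to0$. For moderate $\alpha$ the cost is small. At $\alpha=0.2$, WSqD is within $4.2\%$ of the best schedule that knows $T$ from the start.

**Last iterate versus averaging.** Linear decay, $\varphi(x)=\sqrt2(R/G)(1-x)$, attains $\sqrt8\,RG$ in (4). Hence $\sqrt8$ is the exact minimax constant with a known horizon. It is twice the constant in the classical bound $\sqrt2\,RG/\sqrt T$ for the averaged iterate.

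**Scope of the lower bounds.** The hard instances have linear objectives and independent noise, and they depend on the schedule and on $T$. Those giving exact constants have dimension exponential in $T$. The Euclidean ones have dimension at most $T$.

## 3 Related work

**Horizon-free schedules.** Shamir and Zhang (2013) proved the rate $O(\log T/\sqrt T)$ for $\eta_t\propto1/\sqrt t$, and Harvey et al. (2019) showed that it is tight. Kornowski and Shamir (2026) found the optimal order among fully horizon-free schedules, with a lower bound that needs no noise. Their argument uses the guarantee at every stopping time of one sequence. A continuable family promises nothing about the iterates of its base, so our setting needs a different argument. Our Euclidean instance is a stochastic variant of the one-coordinate-per-step constructions in the last two papers.

**Exact last-iterate analysis.** Zamani and Glineur (2023) obtained exact rates for the deterministic Euclidean subgradient method using a moving comparator. Liu and Zhou (2024) extended that technique to upper bounds for stochastic mirror descent. Grimmer and Shen (2026) and Condat and Richtárik (2026) give exact results for smooth Euclidean problems. The former also interpret their induction through a Moreau envelope, a viewpoint we use in Lemma 1. Beretta et al. (2026) determine the order of the error for constant learning rates in each dimension.

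## 4 Conclusion

We have computed the limiting worst-case error of WSqD and shown that, once its scale is adjusted to $\alpha$, no continuable design improves on it substantially. For fixed $\alpha$ we locate the optimal constant only within a factor of $1.11$, and its exact value remains open. Our results concern predetermined schedules in the convex model, and we make no empirical claims.

## Appendix A. Convergence analysis (proofs of Theorems 1–3)

The argument has three parts.

- **Part I: an upper bound for every schedule (Lemma 1).** The error is bounded in terms of the tail sums of the learning rates.
- **Part II: a matching lower bound (Lemmas 2 and 3).** If the error is small, then the square root of the tail sum has small Dirichlet energy.
- **Part III: the effect of a shared base (Lemmas 4 and 5).** At suitable horizons, the tail sum lies above that of the inverse-square-root base. This forces the energy to be large.

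### A.1 Preliminaries

Write $A_t=\sum_{k=t}^{T-1}\eta_k$ and $S_t=A_t+\nu$, where $\nu>0$ is specified in each argument.

Multiply the norm by $R$, the mirror map by $R^2$, and $f$ and $\widehat g_t$ by $RG$. This turns an instance with parameters $(1,1)$, run with $G\eta/R$, into an instance with parameters $(R,G)$, run with $\eta$. The iterates are unchanged and the error is multiplied by $RG$. The map is invertible, and it preserves Euclidean instances after rescaling coordinates. **We therefore take $R=G=1$**, so that $c_0=\rho$. By the same scaling, a lower bound proved with $R=G=1+o(1)$ loses only a factor $1+o(1)$.

We use the standard one-step inequality of mirror descent (see Ma and Chen, 2026, proof of Lemma 1): for all $z\in\mathcal W$,

$$
D_\psi(z,w_{t+1})\le D_\psi(z,w_t)-\eta_t\langle\widehat g_t,w_t-z\rangle+\tfrac12\eta_t^2\|\widehat g_t\|_*^2.\tag{5}
$$

We also use isotonic regression. For $\epsilon\in(0,1)$ and $v\in\mathbb R^{\{0,\dots,J\}}$, let $\mathsf I(v)$ minimize $\sum_i\epsilon^i(u(i)-v(i))^2$ over non-decreasing $u$. It has two classical properties (Robertson et al., 1988, Sections 1.3–1.4).

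- **(I1)** $\sum_i\epsilon^i(\mathsf I(v)(i)-v(i))z(i)\ge0$ for every non-decreasing $z$. Equality holds if $z(i)$ is a function of $\mathsf I(v)(i)$.
- **(I2)** $\mathsf I(v)(i)=\max_{k\le i}\min_{l\ge i}\big(\sum_{n=k}^l\epsilon^nv(n)\big/\sum_{n=k}^l\epsilon^n\big)$.

By (I2), $\mathsf I$ is nonexpansive in $\|\cdot\|_\infty$ and maps non-increasing vectors to constants. Each average in (I2) puts weight at least $1-\epsilon$ on $v(k)$. Hence the running maximum $\mathsf M(v)(i)=\max_{k\le i}v(k)$ satisfies

$$
\|\mathsf I(v)-\mathsf M(v)\|_\infty\le\epsilon\,(\max v-\min v).\tag{6}
$$

### A.2 Proof of Part I

**Lemma 1.** *For every schedule, every $\nu>0$ and every $1\le s\le T$,*

$$
\mathcal E_T(\eta)\le\frac1{S_s}+\frac12\sum_{t=s}^{T-1}\frac{\eta_t^2}{S_{t+1}}+\frac\nu2.
$$

#### Proof of Lemma 1

Let $Y_t=\min_{z\in\mathcal W}\{f(z)-f^*+D_\psi(z,w_t)/S_t\}$. The minimizer $z_t$ is unique and $\mathcal F_t$-measurable. Comparing with $z=w_t$ gives $f(w_t)-f(z_t)\ge D_\psi(z_t,w_t)/S_t$. By (5) and convexity,

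$$
\mathbb E[D_\psi(z_t,w_{t+1})\mid\mathcal F_t]\le\Big(1-\frac{\eta_t}{S_t}\Big)D_\psi(z_t,w_t)+\frac{\eta_t^2}2=\frac{S_{t+1}}{S_t}D_\psi(z_t,w_t)+\frac{\eta_t^2}2.
$$

Using $z_t$ as a candidate in $Y_{t+1}$ yields $\mathbb EY_{t+1}\le\mathbb EY_t+\eta_t^2/(2S_{t+1})$. Taking $z$ to be a minimizer of $f$ gives $Y_s\le1/S_s$. Finally,

$$
Y_T\ge f(w_T)-f^*-\|z_T-w_T\|+\frac{\|z_T-w_T\|^2}{2\nu}\ge f(w_T)-f^*-\frac\nu2.\qquad∎
$$

### A.3 Proof of Part II

Throughout this part,

$$
L=\log T,\qquad \nu=\sqrt T/L,\qquad \bar\eta_t=\min\{\eta_t,L^{-4}\}.
$$

We fix a constant $K<\infty$ and arbitrary schedules along a sequence of horizons $T\to\infty$ such that

$$
\limsup\sqrt T\,\mathcal E_T(\eta)<K\qquad\text{or}\qquad\limsup\sqrt T\,\mathcal E^{\mathrm{Euc}}_T(\eta)<K/8.\tag{7}
$$

**Lemma 2.** *Under (7), for each large $T$ there is $s\in\{1,\dots,T\}$ such that $\eta_t\le T^{1/4}$ for $s\le t<T$ and*

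$$
\frac1{S_s}+\frac12\sum_{t=s}^{T-1}\frac{\bar\eta_t^2}{S_t}\le\frac{K+o(1)}{\sqrt T}.\tag{8}
$$

**Lemma 3.** *Under (7), there are a subsequence and a nonnegative $v\in H^1[0,1]$, with $v(0)>0=v(1)$, such that*

$$
\frac{A_s}{\sqrt T}\to v(0)^2,\qquad\frac{\min\{A_s,A_{\lceil xT\rceil}\}}{\sqrt T}\to v(x)^2\quad(0<x\le1),
$$

*and*

$$
v(0)^{-2}+2\int_0^1v'(x)^2\,dx\le K.\tag{9}
$$

#### Proof of Lemma 2

Steps 1–4 treat the first alternative in (7), and Step 5 treats the second.

The iterate will be a distribution over levels $0,\dots,J$, where level $i$ has objective value $ih$. The gradient drains the log-weight of the higher levels. Mean-zero noise raises the log-weight of one level at a time by about $\eta_t^2/2$, the familiar effect behind lower bounds for multiplicative weights (see Gravin et al., 2017). A monotonicity constraint lifts the levels above it without passing the noise on to them. This keeps the Bregman diameter at $1+o(1)$.

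Set

$$
h=\frac1{L^2\sqrt T},\qquad J=\lceil KL^2\rceil,\qquad r=L^{-3},\qquad\epsilon=T^{-2},
$$

so that $Jh=(K+o(1))/\sqrt T$. Let $t_0\in\{1,\dots,T\}$ be the smallest index such that $\eta_t\le T^{1/4}$ for all $t_0\le t<T$.

**Step 1: a deterministic climbing process.** Call a level $j\ge1$ *open* at time $t$ if $j\le J$ and $(j+L)hS_t\le1$. An open level stays open, since $S_t$ is non-increasing.

Let $j_{t_0}$ be the largest level open at time $t_0$, or $0$ if there is none, and let $y_{t_0}=0$. For $t_0\le t<T$, put

$$
e_t=\begin{cases}\min\{\bar\eta_t^2/2,\ hS_t-y_t\}, & \text{if level }j_t+1\text{ is open at time }t,\\ 0, & \text{otherwise.}\end{cases}
$$

If $y_t+e_t=hS_t$, call the step a *promotion* and set $(j_{t+1},y_{t+1})=(j_t+1,0)$. Otherwise set $(j_{t+1},y_{t+1})=(j_t,(y_t+e_t-h\eta_t)_+)$.

By induction, $0\le y_t<hS_t$, the level $j_t$ is open or zero, and $y_t>0$ only if $j_t+1$ is open. At a step that is not a promotion, the deficit $hS_t-y_t$ falls by at least $e_t$. At a promotion it equals $e_t$. It is at most $1/L$ whenever $j_t+1$ is open. Therefore

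$$
\sum_{t:\,j_t+1=i}e_t\le1/L\qquad\text{for every level }i.\tag{10}
$$

For $0\le i\le J$, define

$$
\theta_t(i)=\begin{cases}ihS_t, & i\le j_t,\\ j_thS_t+y_t, & i>j_t,\end{cases}\qquad b_t(i)=-ih\eta_t+e_t\mathbf 1\{i=j_t+1\}.
$$

The invariants above give $0\le\theta_t\le1$. The vector $\theta_t+b_t$ equals $ihS_{t+1}$ for $i\le j_t$. It equals $j_thS_{t+1}+y_t+e_t-h\eta_t$ at $i=j_t+1$, and it is no larger beyond that index. Hence

$$
\theta_{t+1}=\mathsf M(\theta_t+b_t).\tag{11}
$$

**Step 2: if $j_T<J$, then (8) holds.** Let $s$ be the last time in $[t_0,T]$ at which level $j_s+1$ is not open. It exists because $t_0$ is such a time. Since $j_s+1\le J$, we have $1/S_s<(j_s+1+L)h$.

Put $\Phi_t=j_th+y_t/S_t$. At a promotion, $\Phi_{t+1}-\Phi_t=e_t/S_t$. At any other step, $y_{t+1}/S_{t+1}\ge y_{t+1}/S_t$. In both cases,

$$
\Phi_{t+1}-\Phi_t\ge(e_t-h\eta_t)/S_t.
$$

For $t\ge s$ we have $e_t=\bar\eta_t^2/2$, except possibly at $t=s$ and at the promotions, of which there are at most $J$. Also $\Phi_s\ge j_sh$ and $\Phi_T\le Jh$. Summing gives

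$$
\frac1{S_s}+\frac12\sum_{t=s}^{T-1}\frac{\bar\eta_t^2}{S_t}\le Jh+(1+L)h+\frac{(J+1)L^{-8}}{2\nu}+h\sum_{t=s}^{T-1}\frac{\eta_t}{S_t}.
$$

The last sum is at most $\log(S_s/\nu)\le\log(1+T^{5/4}/\nu)\le L$ for large $T$. So every term after $Jh$ is $O(1/(L\sqrt T))$, which proves (8).

It remains to exclude $j_T=J$ for large $T$. Assuming $j_T=J$, we build an instance with error at least $(1-o(1))Jh$, contradicting (7).

**Step 3: the instance and its iterates.** Index the coordinates by $(i,\omega)\in\{0,\dots,J\}\times\{\pm1\}^T$, and write $w[i]=\sum_\omega w(i,\omega)$. Take

$$
\|w\|=r\|w\|_1,\qquad\psi(w)=r^2\sum_{i,\omega}w(i,\omega)\log w(i,\omega),\qquad f(w)=h\sum_i i\,w[i].
$$

On probability vectors $D_\psi=r^2\,\mathrm{KL}$, so $\psi$ is $1$-strongly convex there by Pinsker's inequality. The dual norm is $\|\cdot\|_\infty/r$, and $\|\nabla f\|_*=Jh/r=o(1)$.

Define $\lambda_t\ge0$ by $r^2\log\cosh\lambda_t=e_t$. Since $e_t/r^2\le L^{-2}$, uniformly in $t$ we have

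$$
r^2\lambda_t^2=(2+o(1))e_t\le(1+o(1))\eta_t^2.\tag{12}
$$

Let $\xi_t$ be independent uniform signs. For $t\ge t_0$ the oracle returns

$$
\widehat g_t(i,\omega)=ih-\frac{r^2\lambda_t}{\eta_t}\,\xi_t\omega_t\,\mathbf 1\{i=j_t+1\},
$$

with the second term read as zero when $e_t=0$. This oracle is unbiased at every point, and $\|\widehat g_t\|_*\le1+o(1)$ by (12).

Let $u_{t_0}=\theta_{t_0}$ and $u_{t+1}=\mathsf I(u_t+b_t)$. For $t_0\le t\le T$, define the probability vectors

$$
p_t(i,\omega)\propto\epsilon^ie^{u_t(i)/r^2}q_{t,i}(\omega),\qquad q_{t,i}(\omega)=2^{-T}\prod_{t_0\le k<t:\ j_k+1=i}\frac{e^{\lambda_k\xi_k\omega_k}}{\cosh\lambda_k}.
$$

Each $q_{t,i}$ is a product distribution on $\{\pm1\}^T$. Let also $p^\circ(i,\omega)\propto\epsilon^i$, which corresponds to $u=0$ and uniform $q$.

Take $\mathcal W$ to be the convex hull of $p^\circ$ and of all the $p_t$, over all sign sequences. It is a polytope of strictly positive probability vectors, and $w[i]/\epsilon^i$ is non-decreasing in $i$ for every $w\in\mathcal W$.

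We claim that $w_t=p_t$ implies $w_{t+1}=p_{t+1}$. Put $v=u_t+b_t$. By the definition of $\lambda_t$, the $(i,\omega)$ coordinate of $\eta_t\widehat g_t+\nabla\psi(p_{t+1})-\nabla\psi(p_t)$ is $u_{t+1}(i)-v(i)$ plus a constant. For $w\in\mathcal W$, the inner product of this vector with $w-p_{t+1}$ is therefore

$$
\sum_i\epsilon^i\big(\mathsf I(v)(i)-v(i)\big)\Big(\frac{w[i]}{\epsilon^i}-\frac{p_{t+1}[i]}{\epsilon^i}\Big).
$$

This is nonnegative by (I1), because $p_{t+1}[i]/\epsilon^i$ is a function of $\mathsf I(v)(i)$. So $p_{t+1}$ satisfies the optimality condition of the mirror step, which proves the claim.

If $t_0=1$, start at $w_1=p_1$. Otherwise start at $p^\circ$ and return $\nabla f$ at the steps $t<t_0-1$. The iterate stays at $p^\circ$ by the same calculation, since $\mathsf I$ maps non-increasing vectors to constants.

At step $t_0-1$ we have $\eta_{t_0-1}>T^{1/4}$. Let $g^+(i,\omega)=-\theta_{t_0}(i)/\eta_{t_0-1}$. Return $g^+$ with probability $1-1/L$, and $L\nabla f-(L-1)g^+$ otherwise. This oracle is unbiased and has dual norm $O(L^4T^{-1/4})$, and $g^+$ moves $p^\circ$ exactly to $p_{t_0}$.

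In all cases, $w_T=p_T$ with probability at least $1-1/L$.

**Step 4: the diameter and the final error.** The entries of $\theta_t+b_t$ lie in an interval of length at most $1+JhT^{1/4}+L^{-8}\le2$. By (6), (11) and the nonexpansiveness of $\mathsf I$,

$$
\|u_t-\theta_t\|_\infty\le2\epsilon T=2/T\qquad(t_0\le t\le T).\tag{13}
$$

Since KL is jointly convex, it suffices to bound the divergence between two of the points $p,p'$ that generate $\mathcal W$. Let $q_i,q_i'$ be their conditional laws on level $i$. The chain rule gives

$$
D_\psi(p,p')\le r^2\max_i\log\frac1{p'[i]}+r^2\max_i\mathrm{KL}(q_i\,\|\,q_i').
$$

By (13) and $0\le\theta_t\le1$, the first term is at most $1+4/T+r^2(2JL+\log2)=1+o(1)$.

For the second term, note that $(\log\cosh)''\le1$. So the laws on $\{\pm1\}$ proportional to $e^{a\omega}$ and $e^{a'\omega}$ have divergence at most $(a-a')^2/2$. The $k$-th factors of $q_i$ and $q_i'$ agree unless $j_k+1=i$, and in that case $|a-a'|\le2\lambda_k$. By (10) and (12), the second term is at most $(4+o(1))/L$. The instance thus satisfies Assumptions 1–3 with $R=G=1+o(1)$.

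Since $j_T=J$, we have $\theta_T(i)=ih\nu=iL^{-3}$. By (13), for every $i\ge1$,

$$
\frac{p_T[i]}{p_T[i-1]}\ge\exp\big(L^3-2L-o(1)\big)\to\infty.
$$

Hence $p_T[J]=1-o(1)$ and $f(p_T)=(1-o(1))Jh$, whereas $f^*\le f(p^\circ)\le\epsilon Jh$. After rescaling, $\sqrt T\,\mathcal E_T(\eta)\ge K-o(1)$. This is the required contradiction.

**Step 5: the Euclidean alternative.** Let $s\ge1$ be the smallest index with $\sum_{t=s}^{T-1}\eta_t^2\le2$. In particular, $\eta_t\le\sqrt2\le T^{1/4}$ for $t\ge s$. Put $a_t=\eta_t$ for $t\ge s$, and choose $a_{s-1}\ge0$ so that $\sum_{t=s-1}^{T-1}a_t^2=2$. If $s>1$, then $a_{s-1}\le\eta_{s-1}$.

Take $\mathcal W=\prod_{t=s-1}^{T-1}[0,a_t]$, which has Bregman diameter $1$. Let $f(w)=\langle\zeta,w\rangle$ with $\zeta_t=a_t/(2S_{t+1})$. Then $f^*=0$ and $\|\zeta\|_2\le1/\nu=o(1)$. Start at $0$, except that coordinate $0$ starts at $a_0$ when $s=1$.

At step $t$ the oracle returns $\zeta$, with $(1+\zeta_t)\xi_t$ added to coordinate $t$ if $t\ge s-1$. It is unbiased and has norm at most $1+o(1)$. With probability at least $1/2$, coordinate $t$ equals $a_t$ at time $t+1$. It then loses at most $\zeta_tA_{t+1}\le a_t/2$. Hence

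$$
\mathbb Ef(w_T)\ge\frac18\sum_{t=s-1}^{T-1}\frac{a_t^2}{S_{t+1}}\ge\max\Big\{\frac1{4S_s},\ \frac18\sum_{t=s}^{T-1}\frac{\eta_t^2}{S_t}\Big\}.
$$

The left-hand side of (8) is therefore at most $8\,\mathbb Ef(w_T)\le(8+o(1))\mathcal E_T^{\mathrm{Euc}}(\eta)$. ∎

#### Proof of Lemma 3

By (8), $\sum_{t\ge s}\bar\eta_t^2\le3KS_s/\sqrt T$ for large $T$. So at most $3KL^8S_s/\sqrt T$ indices $t\ge s$ have $\eta_t\ne\bar\eta_t$, and

$$
\sum_{t\ge s}(\eta_t-\bar\eta_t)\le3KL^8T^{-1/4}S_s.\tag{14}
$$

Cauchy–Schwarz now gives $(1-o(1))S_s\le\nu+(3K\sqrt T\,S_s)^{1/2}$, so $S_s=O(\sqrt T)$. The right-hand side of (14) is then $o(\nu)$.

For $0\le t\le T$, let $\bar S_t=\nu+\sum_{k=\max\{s,t\}}^{T-1}\bar\eta_k$. Uniformly over $s\le t<T$, we have $\bar S_{t+1}=(1-o(1))S_t$, and likewise $\bar S_s=(1-o(1))S_s$. Let $v_T$ be piecewise linear with $v_T(t/T)=T^{-1/4}\bar S_t^{1/2}$. Then

$$
v_T(0)^{-2}+2\int_0^1(v_T')^2\le\sqrt T\Big(\frac1{\bar S_s}+\frac12\sum_{t=s}^{T-1}\frac{\bar\eta_t^2}{\bar S_{t+1}}\Big)\le K+o(1),
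$$

and $v_T(1)=L^{-1/2}\to0$. The $v_T$ are thus bounded in $H^1[0,1]$, so a subsequence converges both uniformly and weakly in $H^1$ to some $v$. Weak lower semicontinuity gives (9). The stated limits follow from (14) and $\nu=o(\sqrt T)$. ∎

### A.4 Proof of Part III

**Lemma 4.** *For every $\alpha$-continuable family there is a sequence of horizons along which, for each $x\in(0,1-\alpha)$,*

$$
A_{\lceil xT\rceil}\ge\Big(1-\sqrt{\tfrac x{1-\alpha}}-o(1)\Big)A_1-o(\sqrt T).
$$

**Lemma 5.** *Let $V\in H^1[0,1]$ satisfy $V(0)=1$, $V(1)=0$ and $V(x)\ge\big(1-\sqrt{x/(1-\alpha)}\big)^{1/2}$ on $(0,1-\alpha)$. Then $8\int_0^1(V')^2\ge\max\{8,\Lambda\}$.*

#### Proof of Lemma 4

Let $\Gamma_n=\sum_{t\le n}\gamma_t$, so that $A_{\lceil xT\rceil}=A_1-\Gamma_{\lceil xT\rceil-1}$. If $\Gamma_n=o(\sqrt n)$, any sequence of horizons works.

Otherwise, for each $k\ge3$, the sequence $\Gamma_n/n^{1/2-1/k}$ is unbounded. It therefore attains a running maximum at some $n_k\ge k$, which means that

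$$
\Gamma_t\le(t/n_k)^{1/2-1/k}\,\Gamma_{n_k}\qquad(t\le n_k).
$$

Choose the $k$-th horizon $T$ so that $\lfloor(1-\alpha)T\rfloor=n_k$. This is possible because $1-\alpha<1$. For this horizon $\Gamma_{n_k}\le A_1$, and the claim follows as $k\to\infty$. ∎

#### Proof of Lemma 5

Cauchy–Schwarz gives $\int(V')^2\ge1$. We may therefore assume $\Lambda>8$, that is, $\alpha<e^{-3}$. Put $\mu=\alpha/(1-\alpha)<0.053$ and $W(y)=V((1-\alpha)y)$ for $y\in[0,1+\mu]$. Then $\int(V')^2=(1+\mu)\int(W')^2$, and $W\ge B$ on $[0,1]$, where $B(y)=(1-\sqrt y)^{1/2}$.

We have $B'(p^2)=-1/(4p\sqrt{1-p})$, so $B$ is concave on $[4/9,1]$. Its tangent at $(8/9)^2$ passes through $(0,1)$. Its tangent at $p^2$ vanishes at $1+(1-p)(3p-1)$. Choose $p\in(8/9,1)$ with $(1-p)(3p-1)=\mu$. Then $1-p\le3\mu/5$, so $p>0.968$.

Let $W_0$ equal $B$ on $[(8/9)^2,p^2]$ and follow the two tangents outside this interval. It is concave, continuously differentiable, and agrees with $W$ at both endpoints. Also $W\ge W_0$ wherever $W_0''\ne0$. Hence

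$$
\int(W')^2-\int(W_0')^2\ge2\int W_0'(W-W_0)'=-2\int W_0''(W-W_0)\ge0.
$$

The three pieces of $W_0$ have energies $\frac9{16}$, $\frac18\log\frac p{8(1-p)}$ and $\frac1{4p}$. Since $p(3p-1)>1.84$,

$$
8\int(W_0')^2=\frac92+\frac2p+\log\frac{p(3p-1)}{8\mu}\ge5+\log\frac1\mu.
$$

Finally, $(1+\mu)(5+\log(1/\mu))\ge5+\log(1/\mu)+\log(1+\mu)=\Lambda$. ∎

### A.5 Proof of Theorem 3

Let $U$ be the right-hand side of (4).

**Lower bound.** Take any finite $K>\liminf\sqrt T\,\mathcal E_T(\eta)$; if there is none, the lower bound is trivial. Apply Lemma 3 along a sequence attaining the liminf, and pass to a further subsequence with $s/T\to x_0$.

The limit $v$ is constant on $[0,x_0]$, so $x_0<1$. For $x>x_0$, convergence of Riemann sums gives $v(x)^2=\sigma(x)$, and hence $2(v')^2=\varphi^2/(2\sigma)$. Letting $x\downarrow x_0$ in (4) and using (9) gives $U\le K$.

**Upper bound.** Assume $U<\infty$, so that $\varphi^2/\sigma$ is integrable near $1$. Fix $\delta>0$ and $0<x<x'<1$ with $\varphi(x')\le\delta$. Apply Lemma 1 with $s=\lceil xT\rceil$ and $\nu=\delta/\sqrt T$, and multiply by $\sqrt T$. The first term tends to $1/\sigma(x)$. The terms with $t\le x'T+1$ contribute $\frac12\int_x^{x'}\varphi^2/\sigma+o(1)$.

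For large $T$, we have $\frac12\le\sqrt T\eta_t/\varphi(t/T)\le2$ for all $s\le t<T$. For $t>x'T+1$, monotonicity of $\varphi$ then gives $\sqrt T\,\sigma((t-1)/T)\le2\nu+2A_{t+1}=2S_{t+1}$. It follows that

$$
\frac{\sqrt T\,\eta_t^2}{S_{t+1}}\le8\int_{(t-1)/T}^{t/T}\frac{\varphi^2}\sigma.
$$

Consequently,

$$
\limsup\sqrt T\,\mathcal E_T(\eta)\le\frac1{\sigma(x)}+\frac12\int_x^{x'}\frac{\varphi^2}\sigma+4\int_{x'}^1\frac{\varphi^2}\sigma+\frac\delta2.
$$

Let $x'\to1$, then $\delta\to0$, and take the infimum over $x$. ∎

### A.6 Proof of Theorem 1

**Part (a).** Put $m=\alpha T\ge4$, $T_1=T-m$, $\eta_*=\rho/\sqrt{T_1+T_0}$ and $H=T-(m+1)/2\ge T_1$. Apply Lemma 1 with $\nu=\eta_*/m$ and $s=\lfloor T/4\rfloor$. Since $T\ge8$, we have $s-\frac12\ge T/8$.

The rates satisfy $\eta_{T-k}\ge\eta_*\min\{k/m,1\}$, and this lower bound is concave in $k$. Thus

$$
S_t\ge\eta_*\int_0^{T-t+1/2}\min\{y/m,1\}\,dy\ge\eta_*(H-t+1).
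$$

Using $T_1+T_0\le(\frac32-\alpha)T$, we get $S_s\ge\frac12\eta_*(\frac32-\alpha)T\ge\frac12\rho\sqrt T$.

For $s\le t<T_1$ we have $\eta_t^2\le\eta_*^2H/t$. Comparing each term with an integral over the unit interval centered at it gives

$$
\sum_{s\le t<T_1}\frac{\eta_t^2}{S_{t+1}}\le\eta_*\sum_{s\le t<T_1}\Big(\frac1t+\frac1{H-t}\Big)\le\eta_*\Big(\log\frac T{s-1/2}+\log\frac{2T}{m-2}\Big)\le\eta_*\log\frac{32}\alpha.
$$

For $t=T-k$ with $1\le k\le m$,

$$
\frac{\eta_t^2}{S_{t+1}}=\frac{\eta_*}m\cdot\frac{k^2}{1+k(k-1)/2}\le\frac{16}7\cdot\frac{\eta_*}m,
$$

where the inequality is equivalent to $(k-4)^2\ge0$. For $k=1$ it remains true after adding $\nu$ to the left-hand side. Since $\eta_*\le\rho\sqrt{2/T}$ and $\alpha\le1/2$, Lemma 1 yields

$$
\sqrt T\,\mathcal E_T\le\frac2\rho+\frac\rho{\sqrt2}\Big(\frac{16}7+\log\frac{32}\alpha\Big)\le\frac2\rho+\rho\Big(4+\log\frac1\alpha\Big).
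$$

**Part (b).** Put $\beta=\sqrt{1-\alpha}$ and $\kappa=\beta+\alpha/(4\beta)=(4-3\alpha)/(4\beta)$. WSqD has shape $\varphi$, where

$$
(\varphi(x),\sigma(x))=\begin{cases}\big(\rho/\sqrt x,\ 2\rho(\kappa-\sqrt x)\big), & x\le\beta^2,\\[4pt] \Big(\dfrac{\rho(1-x)}{\alpha\beta},\ \dfrac{\rho(1-x)^2}{2\alpha\beta}\Big), & x\ge\beta^2.\end{cases}
$$

The expression in braces in (4) has derivative $\varphi(2-\varphi\sigma)/(2\sigma^2)$. The product $\varphi\sigma$ decreases from $\infty$ to $0$, so the minimum is attained where $\varphi\sigma=2$. This point satisfies $x\le\beta^2$ exactly when $\rho^2\le4\beta^2/\alpha$.

In that case $\sqrt x/(\kappa-\sqrt x)=\rho^2$. The term $1/\sigma(x)$, the integral over $[x,\beta^2]$ and the integral over $[\beta^2,1]$ contribute, respectively,

$$
\frac{1+\rho^2}{2\kappa\rho},\qquad\frac\rho{2\kappa}\log\frac{4\beta^2}{\alpha\rho^2},\qquad\frac\rho\beta.
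$$

Their sum is the first line of (2).

In the other case, put $a=\rho/(\alpha\beta)$. The expression equals $2/(a(1-x)^2)+a(1-x)$, whose minimum is $\frac32(4a)^{1/3}$. This is the second line of (2). ∎

### A.7 Proof of Theorem 2

**Part (a).** Suppose that (7) holds along some sequence of horizons. Let $v$ be given by Lemma 3, and put $V=v/v(0)$. By (9) and the AM–GM inequality,

$$
K\ge v(0)^{-2}+2v(0)^2\int_0^1(V')^2\ge\Big(8\int_0^1(V')^2\Big)^{1/2}\ge\sqrt8.
$$

This proves the claim about arbitrary families.

For an $\alpha$-continuable family, use the horizons of Lemma 4. Since $A_1\ge A_s$, the limits in Lemma 3 give $v(x)^2\ge v(0)^2\big(1-\sqrt{x/(1-\alpha)}\big)$ on $(0,1-\alpha)$. Lemma 5 then yields $K^2\ge\max\{8,\Lambda\}$. The two alternatives in (7) give (3) and its Euclidean version.

**Part (b).** The identity $(4-3\alpha)^2-(4-\alpha)^2(1-\alpha)=\alpha^3$ shows that $\kappa\ge1-\alpha/4$. For $\alpha\le1/2$ we also have $2\kappa/\beta=2+\frac\alpha{2(1-\alpha)}\le2-\log(1-\alpha)$. Substituting $\rho=\Lambda^{-1/2}$ into the first line of (2) gives

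$$
C(\alpha,\Lambda^{-1/2})\le\frac{N(\Lambda)}{1-\alpha/4},\qquad N(\Lambda)=\sqrt\Lambda+\frac{\log(4\Lambda)-2}{2\sqrt\Lambda}.
$$

Together with (3), this proves the expansion as $\alpha\to0$.

For $\Lambda\ge8$, the ratio $N(\Lambda)/\sqrt\Lambda$ is decreasing and at most $1.092$, while $1-\alpha/4\ge0.987$. The quotient is below $1.11$.

For $5+\log2\le\Lambda\le8$, we have $N'(\Lambda)\ge1/(2\sqrt\Lambda)\ge0.17$ and $N(8)\le3.09$. It therefore suffices to show that

$$
3.09-0.17(8-\Lambda)\le1.11\sqrt8\,\big(1-e^{5-\Lambda}/4\big).
$$

The left side is affine and the right side is concave, so only the endpoints need checking. At $\Lambda=5+\log2$, the left side is below $2.70$ and the right side is above $2.74$. At $\Lambda=8$, the left side is $3.09$ and the right side is above $3.10$. ∎
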